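# Maximum Strong Independent Sets in Hypergraphs: Bounded-Rank Certificates, Greedy Rounding, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong independent set in a hypergraph has at most one vertex in each block. Wu and Cong bound its size by $\sum_B 1/w(B)$, where $w(B)$ is the least vertex degree in $B$. This bound can exceed the optimum by an arbitrarily large factor, even at maximum degree 2. We extend the formula to families of vertex sets with independence number at most $t$, and determine how accurate it becomes. As the maximum degree $\Delta$ tends to infinity, the worst-case ratio between the best such certificate and the optimum is
$$\Big(\frac14+\frac1{4t}+O(t^{-3/2})\Big)\Delta .$$
For fixed $t$, a deterministic polynomial-time algorithm finds a certificate and a feasible set within this ratio of each other. For $t=1$ the ratio is $(1/2+o(1))\Delta$, so the Chan–Lau bound for the clique relaxation of hypergraph matching is asymptotically tight. Already $t=2$ lowers it to at most $(4/9+o(1))\Delta$.

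## 1 Introduction

The maximum strong independent set problem asks for as many vertices of a hypergraph $H=(V,\mathcal B)$ as possible, no two in a common block. Exchanging vertices and blocks turns it into set packing with sets of size at most $\Delta$, the maximum vertex degree. The optimum $\alpha$ is hard to compute, so a solution is most useful when it comes with a checkable upper bound.

Motivated by document deduplication, Wu and Cong [1, Theorem 5] prove the closed-form bound
$$\alpha\le \sum_{B\in\mathcal B}\frac1{w(B)},\qquad w(B)=\min_{v\in B}d(v).$$
They give instances with $\Delta=\alpha=2$ on which the right side is arbitrarily large. Their puncturing and covering refinements repair those instances, but never go below the standard linear program (LP).

This paper applies the block-weight formula to a derived family of vertex sets. Each set has independence number at most $t$, and we call the family a certificate of rank at most $t$. Let $\Gamma_t(\Delta)$ be the worst ratio of the best such certificate to $\alpha$. For fixed $t$ and $s=t+1$, Theorems 2 and 3 give
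$$
\max\Big\{\frac1s,\frac{s+1}{4s}\Big\}-o(1)\ \le\ \frac{\Gamma_t(\Delta)}{\Delta}\ \le\ \kappa_t+o(1),
\qquad
\kappa_t:=\frac{s+1}{4s}+\min\Big\{\frac{s+1}{4s^2},\,s^{-3/2}\Big\}.
\tag{1}
$$
Thus rank $1/(4\varepsilon)+O(\varepsilon^{-1/2})$ is necessary and sufficient for the ratio $(1/4+\varepsilon)\Delta$. The upper bound is algorithmic, and its rounding step is sensitive to individual vertex degrees.

The upper bound rests on one observation. If a fractional solution satisfies the inequalities of rank $t$, then every set of mass more than $t$ contains $t+1$ compatible vertices. We choose these vertices to have identical conflicts with a current solution, so one round of deletions makes room for all of them.

Table 1 lists the closest earlier bounds. Local search gives the approximation ratio $(\Delta+1)/3+\varepsilon$ [4]. Hajiaghayi and Mittal [5] and Hu, Ma, Wu, Zhang and Chen [6] recently reached the leading constant $1/4$. It is optimal for polynomial-time algorithms unless $\mathsf{NP}\subseteq\mathsf{BPP}$ [5].

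**Table 1.** Upper-bound methods for strong independent sets.

| Approach | Constraints used | Ratio to the optimum |
|---|---|---|
| Closed-form bound [1] | Input blocks | Unbounded |
| Standard LP [2] | Input blocks, optimally weighted | At most $\Delta-1+1/\Delta$, attained by projective planes |
| Clique LP [3] | All sets of independence number 1 | At most $(\Delta+1)/2$ |
| Neighborhood relaxation [5] | All valid inequalities on neighborhoods of feasible sets of size up to $\Delta^{2\lceil\sqrt\Delta\rceil}$ | At most $\Delta/4+O(\sqrt\Delta)$ |
| Configuration LP [6] | Distributions on configurations of size at most $L(\varepsilon)$ in each neighborhood | At most $(1/4+\varepsilon)\Delta+L(\varepsilon)$ |
| This paper | Sets of independence number at most $t$ | $(\frac14+\frac1{4t}+O(t^{-3/2}))\Delta$, from above and below |

The constant $1/4$ is therefore not new. What is new is that cardinality inequalities of constant rank approach it, together with the sharp rate at which they do so. To our knowledge, $(\Delta+1)/2$ was the best upper bound on $\Gamma_t(\Delta)$ for every fixed $t$, and its tightness was open even for $t=1$. The bound $\Gamma_1(\Delta)\le\Delta/3+1+\varepsilon$ is asserted in [7, Theorem 17]; we recall that its author later reported a mistake in the proof. Theorem 3 shows that the statement is false.

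Several ingredients have earlier sources. Rounding by a quadratic potential, descent through local solutions, and the round-or-cut organization appear in [5]. That argument uses local distributions with prescribed marginals, which rank inequalities do not supply. Lemmas 1 and 2 replace those distributions. Lemma 1 is a weighted relative of a Ramsey–Turán bound of Erdős, Hajnal, Simonovits, Sós and Szemerédi [8]. Algorithm 2 is a standard multiplicative-weights scheme [9]. The lower bound uses affine planes as in [10], and its two-sided layout parallels the hardness reduction in [5].

## 2 Problem Formulation and Preliminaries

Let $V$ be the union of the nonempty blocks in $\mathcal B$. Put $n=|V|\ge2$ and $I=\sum_B|B|$. The degree $d(v)$ is the number of blocks containing $v$.

Two vertices *conflict* if they lie in a common block. Let $N[v]$ be the set of vertices conflicting with $v$, including $v$ itself, and let $N[S]=\bigcup_{v\in S}N[v]$. We call strong independent sets *feasible*. For $C\subseteq V$, let $\alpha(C)$ be the largest size of a feasible subset of $C$, and put $\alpha=\alpha(V)$. For a vector $x$, write $x(C)=\sum_{v\in C}x_v$. Throughout, $t\ge1$ is fixed and $s=t+1$.

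**Definition 1 (Certificate and rank).** A *certificate* is a finite multiset $\mathcal C$ of nonempty sets whose union is $V$. Its *rank* is $\max_{C\in\mathcal C}\alpha(C)$. Let $d_{\mathcal C}(v)$ count the members containing $v$, and set
$$w_{\mathcal C}(C)=\min_{v\in C}d_{\mathcal C}(v),\qquad U(\mathcal C)=\sum_{C\in\mathcal C}\frac{\alpha(C)}{w_{\mathcal C}(C)} .$$

Let $U_t$ be the infimum of $U(\mathcal C)$ over certificates of rank at most $t$. Then $\Gamma_t(\Delta)$ is the supremum of $U_t/\alpha$ over hypergraphs of maximum degree at most $\Delta$. A certificate of rank at most $t$ can be checked by inspecting subsets of size at most $t+1$.

The corresponding polytope of classical rank inequalities is
$$P_t=\{x\ge0:\ x(C)\le\alpha(C)\text{ whenever }\alpha(C)\le t\}.$$

**Proposition 1 (Closed-form bound of rank $t$).** We have $\alpha\le U_t=\max\{x(V):x\in P_t\}$.

*Proof.* If $x\in P_t$ and $\mathcal C$ has rank at most $t$, then
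$$x(V)=\sum_{C\in\mathcal C}\sum_{v\in C}\frac{x_v}{d_{\mathcal C}(v)}\le\sum_{C\in\mathcal C}\frac{x(C)}{w_{\mathcal C}(C)}\le U(\mathcal C).$$
Indicators of feasible sets lie in $P_t$, so $\alpha\le U_t$.

Conversely, write an optimal dual solution as $y_C=m_C/Q$ with integers $m_C$ and $Q$. Take $m_C$ copies of each nonempty $C$. Every vertex then has degree at least $Q$, so the certificate has value at most $\sum_Cy_C\alpha(C)$, the LP optimum. ∎

**Remark 1 (Earlier certificates).** Taking $\mathcal C=\mathcal B$ gives the closed-form bound of [1]. Taking a covering subfamily gives its covering refinement. The weight-1 and puncturing bounds are costs of fractional covers by input blocks: put weight 1 on each precluded block and $1/w$ on each residual block. A vertex removed by dominance inherits the coverage of its dominator. All these bounds are therefore at least $U_1$.

**Example 1 (Petersen graph).** Let the blocks be the 15 edges of the Petersen graph. Then $U(\mathcal B)=U_1=5$. Each vertex lies on six of the twelve 5-cycles. These cycles form a certificate of rank 2 and value $12\cdot2/6=4=\alpha$.

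## 3 Characterizations of Low-Cost Clusters

This section finds a small feasible set whose neighborhood is cheap to delete. Let $z$ be positive on a nonempty set $W\subseteq V$ and zero elsewhere. Assume
$$z(N[v])\le1\qquad(v\in W).\tag{2}$$
Extend functions by zero outside their domains, and define
$$\langle f,g\rangle=\sum_vz_vf(v)g(v),\qquad Mf(v)=\sum_{u\in N[v]}z_uf(u),\qquad e(C)=\langle 1_C,M1_C\rangle .$$
The operator $M$ is self-adjoint. We write $\|f\|^2=\langle f,f\rangle$ and $y_+=\max\{y,0\}$.

**Definition 2 (Requests).** A *$\delta$-request* presents a set $T\subseteq W$ with $z(T)>\delta$ and asks for a feasible subset of size $s$. It fails exactly when $\alpha(T)\le t$. A *$\delta$-procedure* makes a bounded number of $\delta$-requests, does polynomial additional work, and aborts if a request fails.

The next three lemmas describe the output when no request fails. Their constants, including the number of requests, depend only on $s$ and the parameters $L,\eta,\varepsilon$. In particular, they do not depend on $\Delta$. All accuracy parameters are rational.

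**Lemma 1 (Weighted exchange).** For $L\ge1$ and $0<\eta<1$, there are $K$, $\delta>0$ and a $\delta$-procedure with the following property. Given $C\subseteq W$ with $z(C)\le L$, and functions $f:C\to[0,1]$ and $\omega:C\to[0,2s]$, it returns a feasible $S\subseteq\{\omega>0\}$ with $|S|\le K$ and
$$\sum_{v\in S}\big(\omega(v)Mf(v)+\eta\big)\ge s\langle f,\omega\rangle-\eta .$$

*Proof.* Put
$$\xi=\frac{\eta}{2sL},\quad K_0=\Big\lceil\frac{2s^2L}{\eta}\Big\rceil,\quad K=K_0+s,\quad Q=\frac{2^{K_0+1}s}{\xi},\quad \delta=\frac{\eta}{4s^2Q}.$$
Round $\omega$ down to multiples of $\xi$, obtaining $\omega'$. Start with $S=\varnothing$.

If $|S|\ge K_0$, stop. The conclusion holds because $\eta|S|\ge2s^2L\ge s\langle f,\omega\rangle$.

Otherwise, call $u\in C$ *deficient* if $\omega'(N[u]\cap S)<s\omega'(u)$. Group the deficient vertices by the pair $(N[u]\cap S,\omega'(u))$. There are at most $Q$ groups, and $\omega'>0$ on each.

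If some group has $z$-mass more than $\delta$, request a feasible $s$-set $X$ in it. Replace $S$ by $(S\setminus P)\cup X$, where $P$ is the group's common value of $N[u]\cap S$, and repeat. The new set is feasible. Its size grows by at most $s$, and its $\omega'$-weight grows by at least $\xi$. Hence there are at most $2sK/\xi$ exchanges.

If no group has mass more than $\delta$, stop. The deficient vertices have total mass at most $\eta/(4s^2)$, so
$$\sum_{v\in S}\omega(v)Mf(v)\ge\sum_{u\in C}z_uf(u)\,\omega'(N[u]\cap S)\ge s\langle f,\omega'\rangle-\frac\eta2\ge s\langle f,\omega\rangle-\eta. \qquad ∎$$

The next lemma shows that a set with many internal conflicts contains a feasible set whose neighborhoods overlap heavily. For $\theta\in[0,1]$, put
$$\rho(\theta)=\min\Big\{1,\ \theta+\frac2{\sqrt s}-\frac1s\Big\}.$$
Note that $\rho(\theta)\ge1/\sqrt s$.

**Lemma 2 (Density forces overlap).** For $L\ge1$ and $0<\eta<1$, there are $K$, $\delta>0$ and a $\delta$-procedure with the following property. Given $\theta\in[0,1]$ and $C\subseteq W$ with $z(C)\le L$, either it finds a nonempty feasible $S\subseteq C$ with $|S|\le K$ and
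$$z(N[S])<(1-\theta+\eta)|S|,\tag{3}$$
or else
$$e(C)\le\Big(\theta+\frac{\rho(\theta)}s\Big)z(C)+\eta.\tag{4}$$

*Proof.* Put $\zeta=\eta/(1+s+2L)$ and $\rho=\rho(\theta)$. We call Lemma 1 a bounded number of times with accuracy $\zeta$. Assume that no returned set satisfies (3). We prove (4).

For $A\subseteq C$, define $h_A=(M1_A-\theta)_+$ on $C$. Consider a call in which $\omega\cdot Mf\le h_A$ and $\omega$ vanishes wherever $h_A$ does. By (2), the returned set satisfies
$$(1-\theta+\eta)|S|\le z(N[S])\le z(A)+\sum_{v\in S}\big(1-M1_A(v)\big).$$
On $S$ we have $h_A=M1_A-\theta$. Hence $\sum_{v\in S}(h_A(v)+\eta)\le z(A)$, and Lemma 1 yields
$$s\langle f,\omega\rangle\le z(A)+\zeta.\tag{5}$$

*Step 1: conflicts between two sets.* Use (5) with $f=1_C$ and $\omega=h_A$. For every $A'\subseteq C$, this gives
$$\langle1_{A'},M1_A\rangle\le\theta z(A')+\frac{z(A)+\zeta}{s}.\tag{6}$$
If $\rho=1$, taking $A=A'=C$ proves (4). Assume now that $\rho<1$.

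*Step 2: a quadratic estimate.* Let $f$ be $\sqrt{h_C}$ rounded down to multiples of $\zeta$. Then $f^2\le h_C\le f^2+2\zeta$. For $a\ge0$, put $C_a=\{f>a\}$ and $m(a)=z(C_a)$. There are boundedly many distinct sets $C_a$, so we can obtain (6) with $A$ equal to each of them. We have
$$\|f\|^2=\int_0^12a\,m(a)\,da,\qquad \langle f,Mf\rangle=2\iint_{0\le b\le a\le1}\langle1_{C_a},M1_{C_b}\rangle\,db\,da .$$
By (2) and (6), respectively,
$$\langle1_{C_a},M1_{C_b}\rangle\le\theta m(a)+
\begin{cases}m(a),& b<a/\sqrt s,\\ m(b)/s+\zeta,& b\le a\le b\sqrt s.\end{cases}$$
Integrating gives
$$\langle f,Mf\rangle\le\Big(\theta+\frac1{\sqrt s}+\frac{\sqrt s-1}{s}\Big)\|f\|^2+\zeta=\rho\|f\|^2+\zeta.\tag{7}$$

*Step 3: a reweighted exchange.* Keep this $f$, and on $C$ put
$$\omega=\Big(\frac{2f}{\rho}-\frac{Mf}{\rho^2}\Big)_+ .$$
Then $\omega\le2\sqrt s$, and $\omega$ vanishes wherever $h_C$ does. Since $(f-Mf/\rho)^2\ge0$, we also have $\omega\cdot Mf\le f^2\le h_C$. Thus (5) with $A=C$, followed by (7), gives
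$$\frac{z(C)+\zeta}{s}\ge\frac{2\|f\|^2}{\rho}-\frac{\langle f,Mf\rangle}{\rho^2}\ge\frac{\|f\|^2}{\rho}-\frac{\zeta}{\rho^2}.$$
Therefore $\|f\|^2\le\rho z(C)/s+(1+s)\zeta$. Finally,
$$e(C)\le\theta z(C)+\langle1_C,h_C\rangle\le\theta z(C)+\|f\|^2+2L\zeta,$$
which proves (4). For rational input, all computations can be done exactly in $\mathbb Q(\sqrt s)$. ∎

**Lemma 3 (Low-cost cluster).** For $0<\varepsilon\le1/2$, there are $\delta>0$ and a $\delta$-procedure that returns a nonempty feasible $S\subseteq W$ with
$$e(N[S])\le(\kappa_t+\varepsilon)|S|.$$

*Proof.* Put $\eta=\varepsilon/5$, and start with a single vertex of $W$. For the current set $S$, let $C=N[S]\cap W$ and $\mu=z(C)/|S|\le1$. If $\mu\le1/4$, return $S$, since $e(C)\le z(C)\le|S|/4$.

Otherwise apply Lemma 2 with $L=|S|$ and $\theta=1-\mu+2\eta\in[0,1]$. If it finds a set satisfying (3), replace $S$ by that set and repeat. Each replacement lowers $\mu$ by more than $\eta$, so there are at most $1/\eta$ replacements. By induction, all sizes $|S|$ are bounded in terms of $s$ and $\eta$. One value of $\delta$ therefore serves all calls.

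If the lemma finds no such set, return $S$. By (4),
$$\frac{e(C)}{|S|}\le(1-\theta)\Big(\theta+\frac{\rho(\theta)}s\Big)+5\eta .$$
We bound the first term in two ways. Since $\rho(\theta)\le1$, it is at most
$$\frac14\Big(1+\frac1s\Big)^2=\frac{s+1}{4s}+\frac{s+1}{4s^2}.$$
With $a=1+1/s$ and $c=2s^{-3/2}-s^{-2}$, it is also at most
$$(1-\theta)(a\theta+c)\le\frac{(a+c)^2}{4a}\le\frac a4+s^{-3/2}-\frac{1}{2s^2}+\frac1{s^3}\le\frac{s+1}{4s}+s^{-3/2}.$$
The smaller of these two bounds is $\kappa_t$. ∎

## 4 Greedy Clustering and Certificate Construction

### 4.1 Rounding a Fractional Solution

The first algorithm alternates between rebalancing a fractional solution and removing a low-cost cluster. Its input is a rational vector $x\ge0$ with $x(B)\le1$ for every block. For a small $\eta>0$ and a large integer $D$, put
$$a_v=\frac{x_v}{\max\{d(v),D\}},\qquad p_j=1-\eta\sum_{i=1}^j\frac1i,\qquad \varphi(j)=\sum_{i=1}^jp_i .$$
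The state consists of integers $g_v\ge0$. They determine $z_v=g_va_v$, the active set $W=\{v:g_v>0\}$, and the loads $\ell_v=z(N[v])$.

**Algorithm 1 (Rebalanced greedy clustering).** Set $g_v=1$ if $a_v\ge\eta/n$, and $g_v=0$ otherwise. If $W$ is empty, return any single vertex. Otherwise start with $R=\varnothing$ and repeat the following while $W\ne\varnothing$.

1. If some $v\in W$ has $\ell_v>p_{g_v}+\eta$, decrease $g_v$ by one.
2. Otherwise, if some $v\in W$ has $\ell_v<p_{g_v+1}-\eta$, increase $g_v$ by one.
3. Otherwise run Lemma 3 with accuracy $\eta$, answering requests by exhaustive search. If a request on $T$ fails, return $T$. If the lemma returns $S$, add $S$ to $R$ and set $g_v=0$ on $N[S]$.

When $W$ is empty, return $R$.

**Theorem 1 (Degree-sensitive rounding).** For every $t\ge1$ and $\varepsilon>0$, there are $\eta$ and $D$ such that Algorithm 1 returns either a set $T$ with $\alpha(T)\le t<x(T)$, or a feasible set $R$ with
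$$\sum_{v\in V}\frac{x_v}{\max\{d(v),D\}}\le(\kappa_t+\varepsilon)|R|.$$
Its running time is $O_{t,\varepsilon}(n^t)$ times a fixed polynomial in the input length.

*Proof.* Let $\delta$ come from Lemma 3 with accuracy $\eta$. Put $G=\exp(1/\eta)$ and choose $D\ge\max\{1/\eta,\,tG/\delta\}$. Then $a_v\le\eta$ for all $v$.

The initially inactive vertices have total $a$-mass at most $\eta$. We may therefore assume that the initial active set $W_0$ is nonempty. Step 2 raises $g_v$ to $j$ only if $p_j>0$, so always $g_v\le G$.

Whenever Step 3 is reached,
$$p_{g_v+1}-\eta\le\ell_v\le p_1+\eta=1\qquad(v\in W),\tag{8}$$
so (2) holds. If a request on $T$ fails, then $\alpha(T)\le t$ and $\delta<z(T)\le Gx(T)/D$. Hence $x(T)>t$, as required. Inactive vertices never become active, so $R$ stays feasible.

Consider the potential
$$\Phi=2\sum_va_v\varphi(g_v)-\sum_vz_v\ell_v .$$
Initially, Cauchy–Schwarz and $x(B)\le1$ give
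$$\sum_vz_v\ell_v\le\sum_Ba(B\cap W_0)^2\le\sum_B\sum_{v\in B\cap W_0}\frac{a_v^2}{x_v}=\sum_{v\in W_0}\frac{d(v)a_v^2}{x_v}\le a(W_0).$$
Thus $\Phi$ starts at $(1-2\eta)a(W_0)$ or more.

Step 1 changes $\Phi$ by $2a_v(\ell_v-p_{g_v})-a_v^2$. Step 2 changes it by $2a_v(p_{g_v+1}-\ell_v)-a_v^2$. Each change is at least $\eta a_v\ge\eta^2/n$.

In Step 3, put $C=N[S]\cap W$. The potential decreases by
$$2\sum_{v\in C}a_v\big(\varphi(g_v)-g_v\ell_v\big)+e(C).$$
Now
$$\varphi(j)-jp_{j+1}=\eta\sum_{i=2}^{j+1}\frac{i-1}{i}\le\eta j .$$
By (8) and Lemma 3, the decrease is at most $4\eta z(C)+e(C)\le(\kappa_t+5\eta)|S|$.

If no request fails, the final potential is zero. Therefore
$$(1-2\eta)\,a(W_0)\le(\kappa_t+5\eta)|R|.$$
In particular $|R|\ge1$. Since $a(V)\le a(W_0)+\eta$, the claimed bound follows for sufficiently small $\eta$.

For the running time, $\Phi$ never exceeds $2Gn$, and its decreases total $O(n)$. Steps 1 and 2 thus occur $O_\eta(n^2)$ times. Step 3 occurs at most $n$ times. Each occurrence makes boundedly many requests, and each request inspects at most $n^{t+1}$ subsets. ∎

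### 4.2 Building the Certificate

The second algorithm collects the violated sets into a certificate. Fix a small $\eta>0$, and let $D$ come from Theorem 1 with accuracy $\eta$. Fix a rational $c$ with $\kappa_t+\eta<c\le\kappa_t+2\eta$, and put $\Delta'=\max\{\Delta,D\}$.

**Algorithm 2 (Greedy covering with reweighting).** Start with $\mathcal C=\varnothing$ and a single vertex as $R$. Maintain
$$\Lambda=c\Delta'|R|,\qquad \tau=\sum_{C\in\mathcal C}\alpha(C),\qquad y_v=(1-\eta)^{d_{\mathcal C}(v)},\qquad x=\frac{\Lambda y}{y(V)}.$$
While $\tau<\eta^{-2}\Lambda\lceil\ln n\rceil$, do the following.

1. If some block has $x(B)>1$, append it to $\mathcal C$.
2. Otherwise apply Theorem 1 to $x$. If it returns a violated set $T$, append $T$ to $\mathcal C$. If it returns a feasible set $R'$, replace $R$ by $R'$.

Return $R$ and $\mathcal C$.

**Theorem 2 (Closed-form certificate with a guarantee).** For every $t\ge1$ and $\varepsilon>0$, there is $D=D(t,\varepsilon)$ with the following property. On every hypergraph, Algorithm 2, with $\eta$ sufficiently small, returns a feasible set $R$ and a certificate $\mathcal C$ of rank at most $t$ such that
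$$|R|\le\alpha\le\sum_{C\in\mathcal C}\frac{\alpha(C)}{w_{\mathcal C}(C)}\le(\kappa_t+\varepsilon)\max\{\Delta,D\}\,|R| .$$
It is deterministic and runs in time $O_{t,\varepsilon}(I^{t+O(1)})$, with an absolute constant in the exponent.

*Proof.* A returned set $R'$ satisfies
$$(\kappa_t+\eta)|R'|\ge x(V)/\Delta'=c|R|,$$
so $|R'|>|R|$. Thus $\Lambda$ never decreases and is at most $c\Delta'n$. Every round increases $|R|$ or $\tau$, so there are $O_{t,\varepsilon}(\Delta n\log n)$ rounds. All numbers have polynomial length, which gives the running time.

Let $\Lambda$ and $\tau$ now denote their final values. When a set $C$ was appended, it satisfied $\alpha(C)\le t$ and $y(C)\ge\alpha(C)y(V)/\Lambda$. Appending it lowered $y(V)$ by $\eta y(C)$. Hence at termination every vertex satisfies
$$(1-\eta)^{d_{\mathcal C}(v)}\le y(V)\le n\exp(-\eta\tau/\Lambda)\le\exp\big(-\eta(1-\eta)\tau/\Lambda\big).$$
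Since $-\ln(1-\eta)\le\eta/(1-\eta)$, we obtain $d_{\mathcal C}(v)\ge(1-\eta)^2\tau/\Lambda>0$. So $\mathcal C$ is a certificate, and
$$U(\mathcal C)\le\frac{\Lambda}{(1-\eta)^2}\le(\kappa_t+\varepsilon)\Delta'|R|$$
for sufficiently small $\eta$. Proposition 1 gives $\alpha\le U(\mathcal C)$. ∎

## 5 Lower Bounds for Certificates of Bounded Rank

We now construct hypergraphs on which every certificate of rank at most $t$ is far from the optimum. Fix $t$ and $m\in\{1,2\}$. Asymptotic notation in the construction refers to a prime $q\to\infty$.

### 5.1 The Block Family

There are $m$ *sides*, each with its own $q^3$ *sites*. Side $h$ has an index set $J_h$ of size $r=\lceil\ln^2q\rceil$. These sets are disjoint, and $J$ is their union. Identify the indices in $J$ with distinct directions of lines in the affine plane $\mathbb F_q^2$.

A vertex is any combination of the following data:

- one site on each side;
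- a point $y\in\mathbb F_q^2$;
- for each unordered pair $\{i,j\}\subseteq J$, a *label* $(\lambda_{ij},\sigma_{ij},\sigma_{ji})\in\{1,\dots,q^5\}\times\mathbb Z_s\times\mathbb Z_s$, where $\lambda_{ij}=\lambda_{ji}$.

The *$i$-view* of a vertex is the list of its labels on pairs containing $i$. The group $\mathbb Z_s$ acts freely on $i$-views. The view $c+a$ is obtained from $c$ by adding $a$ to every $\sigma_{ij}$, leaving every $\lambda_{ij}$ and $\sigma_{ji}$ unchanged.

Name the orbits by distinct binary strings of a common length $b=O(r\log q)$, and identify each orbit with $\mathbb Z_s$. Each vertex then has an *$i$-name* and an *$i$-position*. Write $v\sim_iv'$ if the two vertices have equal $i$-names and different $i$-positions.

For a site $u$ on side $h$ and a line $\ell$, let $V_{u,\ell}$ consist of the vertices at $u$ whose point lies on $\ell$. There are three kinds of blocks.

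- **Line blocks.** If the direction of $\ell$ is not in $J_h$, then $V_{u,\ell}$ is a block.
- **Name blocks.** Suppose $\ell$ has direction $i\in J_h$. For each $k\le b$ and $a_0,a_1\in\mathbb Z_s$, take the vertices of $V_{u,\ell}$ whose $i$-position is $a_\beta$, where $\beta$ is the $k$th bit of their $i$-name.
- **Label blocks.** Fix $\{i,j\}$, a value $\lambda$, and two elements of $\mathbb Z_s^2$ that differ in both coordinates. Take all vertices for which $\lambda_{ij}=\lambda$ and $(\sigma_{ij},\sigma_{ji})$ is one of these two elements.

If $\ell$ has direction $i\in J_h$, then two vertices of $V_{u,\ell}$ share a name block of $(u,\ell)$ exactly when they are not related by $\sim_i$. Indeed, if their names differ, choose a differing bit and let $a_0,a_1$ match their positions. If their names agree, they share such a block exactly when their positions agree.

The maximum degree is at most
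$$m(q+1)+mrbs+(mrs)^2=(m+o(1))q.\tag{9}$$

**Lemma 4 (Small optimum).** If $m=1$, then $\alpha\le sq^3$. If $m=2$, then $\alpha\le 2sq^3/(s+1)$.

*Proof.* Let $R$ be feasible, and suppose that distinct $v,v'\in R$ share a site on side $h$. The line blocks force their points to be distinct and to span a line of some direction $i\in J_h$. The name blocks then force $v\sim_iv'$.

Next suppose that $v\sim_iv'$ and $v\sim_jv''$ with $i\ne j$. On the pair $\{i,j\}$, the label of $v'$ differs from that of $v$ exactly in $\sigma_{ij}$. The label of $v''$ differs from that of $v$ exactly in $\sigma_{ji}$. Hence $v'$ and $v''$ are distinct and share a label block. Each member of $R$ is therefore related to other members through at most one index.

It follows that the members at any one site are pairwise related through a single index. Their positions are distinct, so there are at most $s$ of them. This settles $m=1$.

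For $m=2$, no member shares both of its sites with other members, because $J_1\cap J_2=\varnothing$. Let each occupied site divide one unit of charge equally among its members. Every member receives at least $1+1/s$, and the total charge is at most $2q^3$. ∎

### 5.2 A Large Fractional Solution

Let $x$ be uniform on $V$ with total mass $q^4$. The vertices at one site have mass $q$, and those with a given site and point have mass $1/q$.

We use two standard facts about entropy, with natural logarithms. Shearer's inequality [11] states that if each coordinate of a finite random vector occurs in exactly two of a list of subvectors, then their entropies sum to at least twice its entropy. Pinsker's inequality states that $\mathrm{KL}(\mu\|\nu)\ge2\,d_{\mathrm{TV}}(\mu,\nu)^2$.

**Lemma 5 (Sets at one site).** Fix $\eta>0$ and let $q$ be sufficiently large. Suppose that all vertices of $C$ share a site, and that $x(C)\ge j+\eta$ for an integer $0\le j\le t$. Then $\alpha(C)\ge j+1$.

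*Proof.* Let the site be $u$, on side $h$. Let $\Omega$ be the set of choices of all labels and, if $m=2$, of the other site. For each point $y$, the vertices of $C$ with that point form a set $C_y\subseteq\Omega$. Let $\pi_y$ be its density, so that $\sum_y\pi_y=q\,x(C)$. Call $y$ *heavy* if $\pi_y\ge q^{-2}$. There are at least $(j+\eta)q-1$ heavy points.

Fix a heavy $y$ and choose a uniform element of $C_y$. Let $\mu_i$ be the law of its $i$-view, and let $\nu_i$ be the uniform law on $i$-views. The entropy of its list of labels is within $\ln(1/\pi_y)$ of the maximum. Each label occurs in exactly two views, so Shearer's inequality gives
$$\sum_{i\in J}\mathrm{KL}(\mu_i\|\nu_i)\le2\ln(1/\pi_y)\le4\ln q .$$
Call $i$ *good for $y$* if $d_{\mathrm{TV}}(\mu_i,\nu_i)\le1/(4s)$. By Pinsker's inequality, at most $32s^2\ln q=o(r)$ indices are not good for $y$.

By averaging, some $i\in J_h$ is good for more than $jq$ heavy points. There are $q$ lines of direction $i$, so one line $\ell$ contains $j+1$ such points $y_0,\dots,y_j$.

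For each of these points, call an $i$-view $c$ *typical* if $\mu_i(c)\ge\nu_i(c)/2$. By the total variation bound, the atypical views have $\nu_i$-measure at most $1/(2s)$. A union bound gives a view $c$ such that $c+a$ is typical for $y_a$, for every $a=0,\dots,j$. Thus $C_{y_a}$ has density at least $q^{-2}/2$ among the elements of $\Omega$ with $i$-view $c+a$.

Choose $v_0,\dots,v_j\in C$ in turn, giving $v_a$ the point $y_a$ and the view $c+a$. Require $v_a$ to differ from every earlier choice in its other site, if there is one, and in every $\lambda_{kl}$ with $i\notin\{k,l\}$. These requirements exclude a fraction at most
$$t\,(q^{-3}+4r^2q^{-5})=o(q^{-2})$$
of the elements with that view, so the choice is possible.

Consider two chosen vertices. They share only the site $u$, and $\ell$ is the only line through both their points. They are related by $\sim_i$, so they share no line block or name block. On a pair containing $i$, their labels differ in exactly one $\sigma$-coordinate. On every other pair, their $\lambda$-values differ. Hence they share no label block, and the chosen set is feasible. ∎

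**Lemma 6 (All inequalities of rank at most $t$).** Uniformly over sets $C$ with $\alpha(C)\le t$, we have $x(C)\le\alpha(C)+o(1)$.

*Proof.* We use two estimates. The vertices sharing a label block with a given vertex have mass at most $4r^2/q=o(1)$. The vertices lying at both of two given sites have mass at most $q^{-2}$.

Take a maximal feasible subset of $C$, and let $Z$ be the set of its sites. Then $|Z|\le2t$. By maximality, a vertex of $C$ with no site in $Z$ shares a label block with a member of this subset. The two estimates show that, apart from mass $o(1)$, every vertex of $C$ has exactly one site in $Z$. Let $C_u$ consist of those for which this site is $u$.

Process the sites $u\in Z$ in turn. Delete from $C_u$ all vertices conflicting with an earlier choice, and choose a maximum feasible subset of the remainder. Let $j_u$ be its size. The union of the choices is feasible, so $\sum_uj_u\le\alpha(C)\le t$.

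At each stage there are at most $t$ earlier choices, and none lies at $u$. A conflict with one of them therefore uses a label block or a second site. By the two estimates, the deleted mass is $o(1)$. For any fixed $\eta>0$, Lemma 5 bounds the remaining mass by $j_u+\eta$. Summing gives
$$x(C)\le\alpha(C)+2t\eta+o(1).$$
Since $\eta$ is arbitrary, the lemma follows. ∎

**Theorem 3 (Lower bound for every rank).** For fixed $t\ge1$ and $\Delta\to\infty$,
$$\Gamma_t(\Delta)\ge\Big(\max\Big\{\frac1{t+1},\ \frac14+\frac1{4(t+1)}\Big\}-o(1)\Big)\Delta .$$

*Proof.* By (9) and the prime number theorem, we can choose $q=(1-o(1))\Delta/m$ so that the construction has maximum degree at most $\Delta$.

Every nonempty set has independence number at least 1. Lemma 6 therefore gives $(1-o(1))x\in P_t$, and Proposition 1 gives $U_t\ge(1-o(1))q^4$. By Lemma 4,
$$\frac{U_t}{\alpha}\ge(1-o(1))\frac qs\quad(m=1),\qquad \frac{U_t}{\alpha}\ge(1-o(1))\frac{(s+1)q}{2s}\quad(m=2).$$
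Substituting for $q$ proves both bounds. ∎

Theorems 2 and 3 establish (1). Write $\gamma_t=\limsup_{\Delta\to\infty}\Gamma_t(\Delta)/\Delta$.

**Corollary 1 (Rank versus accuracy).**

1. $\Gamma_1(\Delta)=(1/2+o(1))\Delta$.
2. $1/3\le\gamma_2\le4/9$, and $\gamma_6\le16/49<1/3$.
3. $\gamma_t=\frac14+\frac1{4t}+O(t^{-3/2})$. As $\varepsilon\to0$, the least $t$ with $\gamma_t\le1/4+\varepsilon$ is $1/(4\varepsilon)+O(\varepsilon^{-1/2})$.

*Proof.* Chan and Lau [3] prove that the unweighted matching LP of a $k$-uniform hypergraph, with a constraint for every intersecting family, has integrality gap at most $(k+1)/2$. Apply this to the sets $\{B:v\in B\}$, padded to size $\Delta$ with private elements. It gives $\Gamma_1(\Delta)\le(\Delta+1)/2$, and Theorem 3 gives the lower bound.

The second claim is (1) with $s=3$ and $s=7$. The third follows from
$$\frac1{4s}\le\gamma_t-\frac14\le\frac1{4s}\Big(1+\frac4{\sqrt s}\Big). \qquad ∎$$

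## 6 Conclusion

On a suitable family of rank $t$, the block-weight formula has a worst-case guarantee whose first two terms in $t$ are best possible. At rank 1, no choice of family improves on $\Delta/2$ asymptotically. Rank 2 already does, and constant rank comes arbitrarily close to the hardness threshold $\Delta/4$.

Two questions remain open here. We have not determined $\gamma_t$ exactly for any $t\ge2$, and we conjecture that Theorem 3 gives its value. Also, the threshold $D(t,\varepsilon)$ in our proof is very large, so the guarantee is not informative at the degrees typical of deduplication. A version of Theorem 2 with a small threshold would be useful there.
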